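\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\Mix}{Mix}

\title{Decentralized Optimization Under Arbitrary Uptime Guarantees:\\ Optimal Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decentralized minimization of a sum of $L$-smooth, $\mu$-strongly convex functions over a time-varying undirected network. Many assumptions on such networks have one form: there are subnetworks with given condition numbers, and no link of a subnetwork stays down throughout certain time windows. We determine the optimal linear rate, up to absolute constants in the exponent, under \emph{every} assumption of this form. The windows may have any lengths and overlaps, the graphs may be disconnected, and no graph needs to repeat. A convex program assigns a capacity to each time interval. For small $\varepsilon$, accuracy $\varepsilon$ takes $\Theta(\sqrt{L/\mu}\log(1/\varepsilon))$ disjoint intervals of capacity at least one. The dual solution defines an accelerated gossip method for nodes that know the windows and their gossip weights. The primal solution defines a network that is hard for all span-based first-order methods. The bounds are uniform in the number of nodes, and the hard network may be exponentially large in the time horizon. For all time-invariant assumptions of this form we obtain the complexity in closed form.
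\end{abstract}

\section{Introduction}

We are concerned with the problem
\begin{equation}\label{eq:problem}
\min_x\ f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where agent $i$ holds an $L$-smooth, $\mu$-strongly convex function $f_i$. Put $\kappa=L/\mu$. In round $t=1,2,\dots$ the agents exchange vectors along the links of an undirected graph $\cG_t$.

The number of rounds needed depends on what is promised about the sequence $\cG_t$. The usual promises are a static graph, a permanent skeleton, connectivity in each round, joint connectivity over several rounds, bounded intercommunication intervals \cite{NO}, interval connectivity \cite{KLO}, or a schedule of switches. Each says that all links of some subnetwork come up during certain time windows. They have been analyzed one at a time. Here we treat all promises of this form together.

\medskip
\noindent\textbf{Related work.}
Let $\chi$ bound the condition number of the gossip matrices. The optimal number of rounds is a \emph{network factor} times $\sqrt\kappa\log(1/\varepsilon)$. The factor is $\sqrt\chi$ for static graphs \cite{Scaman,OPAPC} and $\chi$ for arbitrarily changing connected graphs \cite{ADOM,LiLin}. The upper bounds in \cite{LiLin} also cover joint connectivity.

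Our starting point is the paper of Metelev, Beznosikov, Rogozin, Gasnikov and Proskurnikov \cite{source}. They show that two edge changes per round already force the factor $\chi$, while some Markovian networks admit acceleration. They close by asking for conditions under which the factor can be improved.

Several sufficient conditions are known. Very rare changes suffice \cite{Rogozin}, and so does a connected skeleton \cite{Metelev}. The recent method WAVE \cite{WAVE} attains the factor $\sqrt\chi+\chi/\tau$ when detected switches are $\tau$ rounds apart, and it also handles small drift in operator norm. The deterministic conditions in these works require the network, or a part of it, to stay nearly fixed over consecutive rounds.

\medskip
\noindent\textbf{Our contribution.}
We answer the question of \cite{source} for all conditions of the following kind. A \emph{specification} lists subnetworks $j$, each with a condition number bound $\chi_j$ and an arbitrary family of time windows. It promises that every link of $j$ is up at least once in every window of $j$. The \emph{capacity} of a time interval $K$ is
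\begin{equation}\label{eq:cap}
C(K)=\min\Big\{\sum_{t\in K}p_t:\ p\ge0,\ \ \sum_{i=1}^r\frac1{p(I_i)}\le\chi_j\ \ \begin{array}{l}\text{for all $j$ and all disjoint}\\ \text{windows $I_1,\dots,I_r\subseteq K$ of $j$}\end{array}\Big\},
\end{equation}
where $p(I)=\sum_{t\in I}p_t$. Let $B(T)$ be the largest number of disjoint intervals of capacity at least $1$ within the first $T$ rounds.

First, we give a method whose relative squared error after $T$ rounds is $O(\kappa)\exp(-\Omega(B(T)/\sqrt\kappa))$ on every network satisfying the specification (Theorems~\ref{th:cons} and~\ref{th:opt}). The nodes know the specification and their own gossip weights. A link carries one vector in each direction per window used, hence one per round when the windows are single rounds. Section~\ref{sec:less} weakens the required knowledge in two settings.

Second, for every specification, every $T$ and every $\kappa\ge9$, we construct an instance on which all span-based first-order methods have relative squared error at least $\frac12\exp(-O((B(T)+1)/\sqrt\kappa))$, whatever their message size (Theorem~\ref{th:lower}). It has at most $4^{T+2}$ nodes.

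Third, for every specification invariant under time shifts, the optimal network factor is, up to absolute constants,
\begin{equation}\label{eq:Nstar}
N_*=\min\ \max\Big\{\len(I_1\cup\dots\cup I_r),\ \frac{\chi_j}{\sum_{i}1/|I_i|}\Big\}
\end{equation}
(Theorem~\ref{th:inv}). The minimum is over $j$ and disjoint windows $I_1,\dots,I_r$ of $j$, and $\len$ is the length of the shortest interval containing a set. Thus acceleration comes from subnetworks that return, and the returns need not be consecutive.

The consensus method builds on the accelerated scheme of \cite{AT}. Keeping one averaged point per component is an idea from randomized finite-sum methods \cite{LanZhou,SSNM}. The outer loop is a form of accelerated gradient tracking \cite{LiLin}. The lower bound uses Nesterov's function \cite{Nesterov}, split among nodes as in \cite{Scaman,ADOM}. From \cite{source} it takes a moving bottleneck whose edge weights are chosen after the topology.

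\section{Preliminaries}

\subsection{Notation and gossip matrices}

The functions $f_i$ are defined on a real Hilbert space, and $x^*$ solves \eqref{eq:problem}. All methods start at $0$. Errors are measured relative to
\[
R^2=\norm{x^*}^2+\frac1{nL^2}\sum_{i=1}^n\norm{\nabla f_i(0)}^2 .
\]
For stacked vectors $v=(v_1,\dots,v_n)$ we use $\langle v,w\rangle=\frac1n\sum_i\langle v_i,w_i\rangle$. A point is identified with the stack of its $n$ copies. The projection $\Pi=\Id-\frac1n\mathbf 1\mathbf 1^\top$ removes the mean.

\begin{definition}[Gossip matrix]
A \emph{$\chi$-gossip matrix} is a symmetric $W\in\R^{n\times n}$ with $W\mathbf 1=0$ and $\chi^{-1}\Pi\preceq W\preceq\Id$. Its \emph{links} are the pairs $u\ne v$ with $W_{uv}\neq0$.
\end{definition}

\subsection{Uptime specifications}

An interval is a finite set of consecutive integers.

\begin{definition}[Specification]
A \emph{specification} is a family of pairs $(\chi_j,\cI_j)$, where $\chi_j$ is a positive integer and $\cI_j$ is a set of nonempty intervals, the \emph{windows} of $j$. A network \emph{satisfies} it if there are $\chi_j$-gossip matrices $W_j$ such that, for every window $I\in\cI_j$ consisting of positive rounds, each link of $W_j$ belongs to $\cG_t$ for some $t\in I$.
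\end{definition}

Different links may come up in different rounds of a window. Subnetworks may share links, and nothing is assumed about the remaining links.

\subsection{Capacity and its dual}

A \emph{track} $\alpha$ consists of an index $j$ and a finite nonempty set of pairwise disjoint windows of $j$. We write $I\in\alpha$ for these windows, and $\chi_\alpha=\chi_j$, $W_\alpha=W_j$. The constraints in \eqref{eq:cap} are indexed by the tracks contained in $K$, with the convention $1/0=\infty$.

A feasible $p$ stays feasible when restricted to a subinterval. Hence
\begin{equation}\label{eq:super}
C(K)\ge C(K_1)+\dots+C(K_r)\qquad\text{for disjoint }K_1,\dots,K_r\subseteq K .
\end{equation}
Cut the rounds into consecutive intervals, ending each as soon as its capacity reaches $1$. We call them \emph{ticks}. By induction, the $k$-th tick ends no later than the $k$-th member of any disjoint family of intervals of capacity at least $1$. So exactly $B(T)$ ticks are completed by round $T$.

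\begin{definition}[Plan]
A \emph{plan} on $K$ is a finite set of tracks contained in $K$, with numbers $s_{\alpha,I}\ge0$ for $I\in\alpha$, such that the \emph{masses} $c_I=\sum_{\alpha\ni I}s_{\alpha,I}^2$ satisfy $\sum_{I\ni t}c_I\le1$ for all $t$. Its \emph{value} is
\[
V=\sum_\alpha\frac1{\chi_\alpha}\Big(\sum_{I\in\alpha}s_{\alpha,I}\Big)^2 .
\]
\end{definition}

\begin{lemma}\label{lem:dual}
The minimum in \eqref{eq:cap} is attained, and it equals the largest value of a plan on $K$.
\end{lemma}

\begin{proof}
For a feasible $p$ and any plan, the Cauchy--Schwarz inequality gives
\[
V\le\sum_\alpha\sum_{I\in\alpha}p(I)s_{\alpha,I}^2=\sum_tp_t\sum_{I\ni t}c_I\le\sum_tp_t .
\]
There are finitely many sets of windows in $K$. For each of them it is enough to keep one track with the smallest $\chi_\alpha$. The feasible set is closed and nonempty, so a minimizer $p$ exists, and $p(I)>0$ for every window in $K$.

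The program is convex, and a large constant vector is strictly feasible. By the Karush--Kuhn--Tucker conditions there are $\omega_\alpha\ge0$, positive only on tight constraints, with
\[
\sum_\alpha\omega_\alpha\sum_{I\in\alpha,\ I\ni t}p(I)^{-2}\le1\quad\text{for all }t,\qquad\text{with equality if }p_t>0 .
\]
Thus $s_{\alpha,I}=\sqrt{\omega_\alpha}/p(I)$ is a plan, and its value is $\sum_\alpha\omega_\alpha\chi_\alpha$. Multiplying the last display by $p_t$ and summing over $t$ gives $\sum_tp_t=\sum_\alpha\omega_\alpha\chi_\alpha$.
\end{proof}

\section{Upper bounds}

\subsection{Consensus for networks with uptime guarantees}

Algorithm~\ref{alg:cons} runs one accelerated recursion per track. The recursions share a pool of total mass $1$, which holds a vector $z$. When a window $I$ opens, it borrows mass $c_I$ from the pool. When it closes, it returns this mass with an updated vector. The sharing is what makes the gains of different tracks add up.

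\begin{algorithm}[h]
\caption{Consensus with a shared pool}\label{alg:cons}
\begin{algorithmic}[1]
\State \textbf{Input:} a stacked vector $v$ and a plan on $K$ of value $V$
\State \textbf{Initialization:} $m=1$, $z=v$, and $A_\alpha=0$, $x_\alpha=v$ for all tracks
\For{$t\in K$ in increasing order}
 \For{each window $I$ with $c_I>0$ that starts at $t$} \Comment{open $I$}
  \State $z_I=z$, \quad $m\gets m-c_I$
  \For{each $\alpha$ with $s_{\alpha,I}>0$}
   \State $A_\alpha^+=(\sqrt{A_\alpha}+s_{\alpha,I}/2)^2$, \quad $a_\alpha=A_\alpha^+-A_\alpha$, \quad $y_\alpha=(A_\alpha x_\alpha+a_\alpha z_I)/A_\alpha^+$
  \EndFor
 \EndFor
 \State Communicate over $\cG_t$
 \For{each window $I$ with $c_I>0$ that ends at $t$} \Comment{close $I$}
  \State $z_I^+=z_I-c_I^{-1}\sum_{\alpha:\,s_{\alpha,I}>0}a_\alpha W_\alpha y_\alpha$ \label{line:z}
  \State $x_\alpha\gets(A_\alpha x_\alpha+a_\alpha z_I^+)/A_\alpha^+$, then $A_\alpha\gets A_\alpha^+$, for each $\alpha$ with $s_{\alpha,I}>0$
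  \State $z\gets(mz+c_Iz_I^+)/(m+c_I)$, then $m\gets m+c_I$
 \EndFor
\EndFor
\State \textbf{Output:} $v^+=\big(z+\sum_\alpha\chi_\alpha^{-1}A_\alpha x_\alpha\big)/(1+V/4)$
\end{algorithmic}
\end{algorithm}

Only line~\ref{line:z} needs communication. The first time a link $\{i,i'\}$ is up during $I$, node $i'$ sends node $i$ the single vector $\sum_{\alpha:\,s_{\alpha,I}>0}a_\alpha[W_\alpha]_{ii'}(y_\alpha)_{i'}$. The specification ensures that all required vectors arrive before $I$ closes.

\begin{theorem}\label{th:cons}
On every network satisfying the specification, Algorithm~\ref{alg:cons} preserves the mean of $v$, and
\[
\norm{\Pi v^+}^2\le\frac{\norm{\Pi v}^2}{1+V/4}.
\]
For an optimal plan, $V=C(K)$.
\end{theorem}

\subsection{Decentralized optimization with the shared pool}

Let $\Mix$ denote successive runs of Algorithm~\ref{alg:cons}, with optimal plans, on the next $23$ ticks. Since $(5/4)^{23}>144$, it preserves the mean and
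\begin{equation}\label{eq:mix}
\norm{\Pi\Mix(v)}^2\le\norm{\Pi v}^2/144 .
\end{equation}
Put $F(X)=\frac1n\sum_if_i(X_i)$, so that $\nabla F(X)=(\nabla f_i(X_i))_i$ in our inner product.

\begin{algorithm}[h]
\caption{Accelerated gradient tracking}\label{alg:opt}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $X^0=Y^0=S^{-1}=G^{-1}=0$, \quad $\theta=1/(2\sqrt\kappa)$
\For{$k=0,1,2,\dots$}
\State $G^k=\nabla F(Y^k)$, \quad $S^k=\Mix(S^{k-1}+G^k-G^{k-1})$
\State $X^{k+1}=\Mix\big(Y^k-S^k/(4L)\big)$, \quad $Y^{k+1}=X^{k+1}+\frac{1-\theta}{1+\theta}(X^{k+1}-X^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:opt}
Let every $f_i$ be $L$-smooth and $\mu$-strongly convex, and let the network satisfy the specification. In $T$ rounds Algorithm~\ref{alg:opt} completes $k=\lfloor B(T)/46\rfloor$ iterations, each with one gradient per node, and
\[
\frac1n\sum_{i=1}^n\norm{X_i^k-x^*}^2\le2\kappa R^2\Big(1-\frac1{2\sqrt\kappa}\Big)^k .
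\]
\end{theorem}

\subsection{Proof of Theorem~\ref{th:cons}}

The constraint on masses keeps $m\ge0$. Each update is a convex combination or the addition of a vector with zero mean. So all of $z,z_I,z_I^+,x_\alpha,y_\alpha$ have the same mean as $v$.

Write $\langle x,y\rangle_\alpha=\langle W_\alpha x,y\rangle$, with seminorm $\norm\cdot_\alpha$. We show that
\[
\Phi=m\norm{\Pi z}^2+\sum_{I\text{ open}}c_I\norm{\Pi z_I}^2+\sum_\alpha A_\alpha\norm{x_\alpha}_\alpha^2
\]
never increases. Initially $\Phi=\norm{\Pi v}^2$, and opening a window does not change it.

Consider the closing of $I$, and put $\delta=z_I^+-z_I$. Fix a track with $s=s_{\alpha,I}>0$ and drop its index from $A,a,x,y$. Its windows are disjoint, so these variables have not changed since $I$ opened. The new point $x^+$ satisfies $A^+x^+=Ax+az_I^+$ and $x^+-y=a\delta/A^+$. Also $a=\frac s2(\sqrt{A^+}+\sqrt A)\le s\sqrt{A^+}$. Therefore
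\begin{align*}
A^+\norm{x^+}_\alpha^2
&=A^+\big(2\langle y,x^+\rangle_\alpha-\norm y_\alpha^2+\norm{x^+-y}_\alpha^2\big)\\
&=2A\langle y,x\rangle_\alpha-A^+\norm y_\alpha^2+2a\langle y,z_I^+\rangle_\alpha+\frac{a^2}{A^+}\norm\delta_\alpha^2\\
&\le A\norm x_\alpha^2+2\langle aW_\alpha y,z_I^+\rangle+s^2\norm\delta^2 ,
\end{align*}
where we used $A\le A^+$ and $0\preceq W_\alpha\preceq\Id$.

Sum over these tracks. We have $\sum_\alpha a_\alpha W_\alpha y_\alpha=-c_I\delta$, $\sum_\alpha s_{\alpha,I}^2=c_I$ and $\Pi\delta=\delta$. So the last sum in $\Phi$ grows by at most
\[
c_I\big(\norm\delta^2-2\langle\delta,\Pi z_I^+\rangle\big)=c_I\big(\norm{\Pi z_I}^2-\norm{\Pi z_I^+}^2\big).
\]
Replacing $z_I$ by $z_I^+$ in $\Phi$ cancels this amount. Merging $z_I^+$ into the pool does not increase $\Phi$, by convexity.

At the end $m=1$, no window is open, and $\sum_\alpha A_\alpha/\chi_\alpha=V/4$. Thus $v^+$ is a convex combination of vectors with the correct mean, and
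\[
(1+V/4)\norm{\Pi v^+}^2\le\norm{\Pi z}^2+\sum_\alpha\frac{A_\alpha}{\chi_\alpha}\norm{\Pi x_\alpha}^2\le\Phi\le\norm{\Pi v}^2 .
\]
The last assertion of the theorem is Lemma~\ref{lem:dual}. \qed

\subsection{Proof of Theorem~\ref{th:opt}}

Reductions of this type are known \cite{ADOM,LiLin}. We include a proof to make the prefactor explicit. Rescale so that $L=1$. Then $\theta^2/\mu=1/4$ and $\theta\le1/2$.

Let $x_k,y_k,g_k$ be the means of $X^k,Y^k,G^k$. The mean of $S^k$ is $g_k$, so $x_{k+1}=y_k-g_k/4$. Define $z_k=y_k+(y_k-x_k)/\theta$. Substitution gives
\[
z_{k+1}=(1-\theta)z_k+\theta y_k-(\theta/\mu)g_k .
\]
We use the error terms
\begin{gather*}
u_k=\norm{\Pi X^k}^2,\qquad e_k=\norm{\Pi Y^k}^2,\qquad \sigma_k=\norm{\Pi S^k}^2,\\
d_k=\norm{\nabla F(x_k)-G^k}^2,\qquad \delta_k=\norm{\nabla F(x_{k+1})-G^k}^2 ,
\end{gather*}
with $u_{-1}=0$.

The affine function $\ell(x)=F(Y^k)+\langle G^k,x-Y^k\rangle$ of a point $x$ has gradient $g_k$. Note that $\norm{x_{k+1}-Y^k}^2=\norm{g_k}^2/16+e_k$. The standard inequalities for smooth strongly convex functions \cite{Nesterov}, applied to $F$, give
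\begin{align*}
f(x_{k+1})&\le\ell(y_k)-\tfrac7{32}\norm{g_k}^2+\tfrac12e_k, &
\delta_k&\le\tfrac1{16}\norm{g_k}^2+e_k,\\
\ell(x^*)&\le f(x^*)-\tfrac\mu2\norm{y_k-x^*}^2, &
\ell(x_k)&\le f(x_k)-\tfrac12d_k .
\end{align*}
Expanding the recursion for $z_{k+1}$ and using $\theta(z_k-y_k)=y_k-x_k$, we get
\begin{align*}
\tfrac\mu2\norm{z_{k+1}-x^*}^2\le{}&(1-\theta)\tfrac\mu2\norm{z_k-x^*}^2+\theta\tfrac\mu2\norm{y_k-x^*}^2\\
&+(1-\theta)\ell(x_k)+\theta\ell(x^*)-\ell(y_k)+\tfrac18\norm{g_k}^2 .
\end{align*}
For $\Phi_k=f(x_k)-f(x^*)+\frac\mu2\norm{z_k-x^*}^2$, these five inequalities yield
\[
\Phi_{k+1}+\delta_k\le(1-\theta)\Phi_k-\tfrac14d_k+2e_k .
\]
By \eqref{eq:mix} and the update rules,
\[
\sigma_k\le\tfrac1{48}(\sigma_{k-1}+d_k+\delta_{k-1}),\qquad 72u_{k+1}\le e_k+\sigma_k,\qquad e_k\le6u_k+3u_{k-1}.
\]
Hence $\Psi_k=\Phi_k+\delta_{k-1}+\sigma_{k-1}+72u_k+18u_{k-1}$ satisfies
\begin{align*}
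\Psi_{k+1}&\le(1-\theta)\Phi_k-\tfrac14d_k+3e_k+2\sigma_k+18u_k\\
&\le(1-\theta)\Phi_k+\tfrac1{24}(\delta_{k-1}+\sigma_{k-1})+36u_k+9u_{k-1}\ \le\ (1-\theta)\Psi_k .
\end{align*}
Finally, $\Psi_0=\Phi_0+\norm{\nabla F(0)}^2\le R^2$ and $\norm{X^k-x^*}^2=\norm{x_k-x^*}^2+u_k\le2\kappa\Psi_k$. Each iteration takes $46$ ticks. \qed

\subsection{Running the method with less information}\label{sec:less}

The subnetworks can be unknown if we discard failed links, as in \cite{Metelev}, separately for each track.

\begin{proposition}\label{prop:local}
Suppose that the union of the graphs in each window has degrees at most a known $\Delta$. Suppose also that each $W_j$ is the unweighted Laplacian of an unknown graph, divided by $2\Delta$. Then Theorems~\ref{th:cons} and~\ref{th:opt} hold for a variant in which each node knows the specification and observes only its own links.
\end{proposition}

\begin{proof}
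In window $I$ of track $\alpha$, keep the links that were up at least once in $I$ and in each earlier window of $\alpha$. Use their Laplacian, divided by $2\Delta$, in place of $W_\alpha$. Both ends of a link know whether it is kept. These matrices lie between $W_\alpha$ and $\Id$, and they are nonincreasing along the track in the semidefinite order. In the proof of Theorem~\ref{th:cons}, switch $\norm\cdot_\alpha$ to the new matrix just before closing $I$. This cannot increase $\Phi$, and the rest of the proof is unchanged.
\end{proof}

Alternatively, the subnetworks can be known and their windows revealed on the fly. The next rule follows the online primal--dual approach \cite{BN}.

\begin{proposition}\label{prop:online}
Suppose that there are $M$ subnetworks and that all windows are single rounds. Let the nodes learn $J_t=\{j:\{t\}\in\cI_j\}$ only at the start of round $t$. They can build a plan online whose value reaches $1$ once the elapsed interval has capacity $\frac32\ln(4M)$. Hence Theorem~\ref{th:opt} holds with at least $\lfloor B(T)/(46\lceil\frac32\ln(4M)\rceil)\rfloor$ iterations completed.
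\end{proposition}

\begin{proof}
Use one track per subnetwork. Put $\lambda_j=1/\chi_j$ and $U_j=M^{-1/2}+\sqrt{\lambda_j}\sum_{t'<t}s_{j,t'}$. If $J_t\neq\emptyset$, choose
\[
s_{j,t}=\frac{\sqrt{\lambda_j}\,U_j}{\rho_t-\lambda_j}\qquad(j\in J_t),
\]
where $\rho_t>\max_{j\in J_t}\lambda_j$ is determined by $\sum_js_{j,t}^2=1$. Otherwise put $\rho_t=0$. For $j\in J_t$ the new value is $U_j^+=U_j/(1-\lambda_j/\rho_t)=\rho_ts_{j,t}/\sqrt{\lambda_j}$. In the Euclidean norm of $\R^M$,
\[
\ln(U_j^+/U_j)\ge\lambda_j/\rho_t,\qquad |U^+|^2-|U|^2\ge\sum_jU_j^+(U_j^+-U_j)=\rho_t .
\]
If the value is still below $1$ at the end of $K$, then $|U|<2$. Summing over rounds gives $\sum_t\rho_t<3$ and $\sum_{t:\,j\in J_t}1/\rho_t\le\chi_j\ln(2\sqrt M)$. So $p_t=\rho_t\ln(2\sqrt M)$ is feasible in \eqref{eq:cap}, and $C(K)<\frac32\ln(4M)$. For the last claim, restart whenever the value reaches $1$ and apply \eqref{eq:super}.
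\end{proof}

\section{Lower bounds}

\subsection{First-order decentralized algorithms}

We use the span model of \cite{Scaman,ADOM,source}. Node $i$ has a memory $\cH_i$, initially $\{0\}$. A local step replaces it by
\[
\spn\{x,\nabla f_i(x),\nabla f_i^*(x):x\in\cH_i\},
\]
where $f_i^*$ is the convex conjugate. Round $t$ replaces it by the span of the memories of $i$ and its neighbors in $\cG_t$. Any finite number of local steps is allowed between rounds, and each node outputs a point of its memory. Message size and knowledge of the network are unrestricted. Algorithm~\ref{alg:opt} belongs to this class.

\subsection{Overview of main result}

\begin{theorem}\label{th:lower}
There is an absolute constant $c$ with the following property. For every specification, every $T\ge1$ and all $L\ge9\mu>0$, there are a network on at most $4^{T+2}$ nodes satisfying the specification and $L$-smooth, $\mu$-strongly convex functions on $\ell_2$ such that every output $x$ of every first-order decentralized algorithm after $T$ rounds obeys
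\[
\norm{x-x^*}^2\ge\frac{R^2}2\exp\Big(-c\,\frac{B(T)+1}{\sqrt\kappa}\Big).
\]
The matrices $W_j$ are Laplacians with nonnegative edge weights.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\kappa\ge9$ and $\varepsilon\le\varepsilon_0/\kappa$, where $\varepsilon_0>0$ is a small absolute constant. To guarantee mean squared error $\varepsilon R^2$ in $T$ rounds on all networks satisfying a specification, it is necessary and sufficient, up to absolute constant factors, that $B(T)\ge\sqrt\kappa\log(1/\varepsilon)$.
\end{corollary}

The construction gives a meaning to \eqref{eq:cap}. Place the nodes on a line. In round $t$, force all traffic through a neck that contains a fraction of about $p_t$ of the nodes, and move the neck just ahead of the information. Over a window $I$ the necks form an obstacle of resistance about $1/p(I)$, and disjoint obstacles add in series. The constraints in \eqref{eq:cap} say that each subnetwork can afford this resistance.

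Two difficulties remain. Windows can overlap, which we handle by a covering lemma. Also, the same matrix $W_j$ must serve in many sweeps with unrelated windows, which we handle by a tensor product.

\subsection{Auxiliary lemmas for weighted Laplacians}

A pair of integers \emph{jumps over} an interval $Z$ if all of $Z$ lies strictly between them.

\begin{lemma}\label{lem:cliques}
Let $Z_1<\dots<Z_l$, $l\ge1$, be disjoint nonempty intervals in $\{1,\dots,\nu\}$, and let $r=\sum_i1/|Z_i|$. There is a symmetric, stochastic, positive semidefinite matrix $P$ with second eigenvalue at most $1-1/(12\nu r)$ such that $P_{uv}=0$ whenever $u,v$ jumps over some $Z_i$.
\end{lemma}

\begin{proof}
Let $Q_0=[1,\max Z_1]$, $Q_l=[\min Z_l,\nu]$, and $Q_i=[\min Z_i,\max Z_{i+1}]$ for $0<i<l$. These segments cover $\{1,\dots,\nu\}$, and segments of the same parity are disjoint. Let $P_0$ average within each even segment and fix the other coordinates. Define $P_1$ likewise for odd segments, and put $P=(P_0+P_1)/2$. Both $P_0$ and $P_1$ are stochastic orthogonal projections, and no pair within a segment jumps over a $Z_i$. It remains to bound the eigenvalue.

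For $g\in\R^\nu$ let $m_i$ be its mean on $Q_i$, and put
\[
D=\sum_i\sum_{u\in Q_i}(g_u-m_i)^2=2g^\top(\Id-P)g .
\]
For $u\in Z_i\subseteq Q_{i-1}\cap Q_i$ we have $(m_i-m_{i-1})^2\le2(g_u-m_i)^2+2(g_u-m_{i-1})^2$. Summing gives $\sum_i|Z_i|(m_i-m_{i-1})^2\le2D$. By Cauchy--Schwarz, $(m_i-m_0)^2\le2rD$ for all $i$. Since $\nu r\ge1$,
\[
\sum_u(g_u-m_0)^2\le2D+4\nu rD\le12\nu r\,g^\top(\Id-P)g .
\]
If $g\perp\mathbf 1$, the left side is at least $g^\top g$.
\end{proof}

The next lemma is a Vitali-type selection that starts from the shortest intervals.

\begin{lemma}\label{lem:cover}
Let $\mathcal U$ be a finite family of nonempty intervals such that $\sum1/|U|\le r$ over every pairwise disjoint subfamily. Then there are disjoint nonempty intervals $Z_i$ with $\sum_i1/|Z_i|\le96r$ such that every $U\in\mathcal U$ contains some $Z_i$, and every $Z_i$ lies in some $U\in\mathcal U$.
\end{lemma}

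\begin{proof}
Call $\{a2^e+1,\dots,(a+1)2^e\}$ a dyadic interval. Choose a longest dyadic interval $Z(U)\subseteq U$; then $|U|<4|Z(U)|$. Let $Z_i=Z(U_i)$ be the distinct inclusion-minimal intervals among those chosen. They are disjoint, and each $U$ contains one.

Scan the $U_i$ in order of nondecreasing $|Z_i|$, and select each one that is disjoint from those already selected. Every $U_k$ meets a selected $U_i$ with $|Z_i|\le|Z_k|$. Charge $k$ to such an $i$.

Fix $i$ and a size $s\in\{|Z_i|,2|Z_i|,4|Z_i|,\dots\}$. If $k$ is charged to $i$ and $|Z_k|=s$, then $U_i$ and $U_k$ are both shorter than $4s$. So all these $Z_k$ lie in one interval of length $12s$, and there are at most $12$ of them. The sum of $1/|Z_k|$ charged to $i$ is therefore at most $24/|Z_i|\le96/|U_i|$. Now sum over the selected intervals, which are disjoint.
\end{proof}

Put $\gamma=1/4608=1/(12\cdot96\cdot4)$.

\begin{lemma}\label{lem:sweep}
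Let $K$ be a possibly empty interval with $C(K)\le\gamma$, and let $\nu=4(|K|+1)$. There are adjacent nonempty intervals $D_t$, $t\in K$, placed in increasing order in the middle half of $\{1,\dots,\nu\}$, with the following property. Write $D(I)=\bigcup_{t\in I}D_t$. For each $j$ there is a symmetric, stochastic, positive semidefinite matrix $P_j$, with second eigenvalue at most $1-1/\chi_j$, that vanishes on all pairs jumping over $D(I)$ for some window $I\subseteq K$ of $j$.
\end{lemma}

\begin{proof}
Take an optimal $p$ in \eqref{eq:cap} and set $|D_t|=1+\lfloor\nu p_t/(4\gamma)\rfloor$. The total size is at most $|K|+\nu/4\le\nu/2$, so the intervals fit.

If $j$ has no window in $K$, take $P_j=\mathbf 1\mathbf 1^\top/\nu$. Otherwise consider the intervals $D(I)$ for its windows in $K$. They are disjoint exactly when the windows are, and $|D(I)|\ge\nu p(I)/(4\gamma)$. By feasibility of $p$, Lemma~\ref{lem:cover} applies with $r=4\gamma\chi_j/\nu$. Apply Lemma~\ref{lem:cliques} to the resulting $Z_i$. We have $12\nu\sum_i1/|Z_i|\le4608\gamma\chi_j=\chi_j$, and a pair that jumps over $D(I)$ jumps over some $Z_i$.
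\end{proof}

\subsection{Counterexample graph sequence}

\noindent\textbf{Stages.}
Put $t_0=0$. Given $t_{k-1}<T$, let $K_k$ be the longest, possibly empty, interval in $[1,T]$ that starts at $t_{k-1}+1$ and has $C(K_k)\le\gamma$. Put $t_k=t_{k-1}+|K_k|+1$. Stage $k$ consists of $K_k$ and the round $t_k$. Stop at the first $N$ with $t_N\ge T$.

Each of the first $N-1$ stages has capacity above $\gamma$. By \eqref{eq:super}, any $4608$ consecutive ones among them form an interval of capacity at least $1$. Hence
\begin{equation}\label{eq:stages}
N\le4608\,(B(T)+1).
\end{equation}

\noindent\textbf{Graphs.}
Put $K_0=\emptyset$. Apply Lemma~\ref{lem:sweep} to $K_0,\dots,K_N$ to obtain sizes $\nu_k$, necks $D_t$ and matrices $P_j^{(k)}$. The node set is
\[
\cV=\prod_{k=0}^N\{1,\dots,\nu_k\}.
\]
Since $\nu_k\le4^{|K_k|+1}$ and $t_N\le T+1$, it has $n\le4^{T+2}$ elements. In a round $t\in K_k$, nodes $u$ and $v$ are adjacent unless $u_k,v_k$ jumps over $D_t$. In every other round the graph is complete.

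\medskip
\noindent\textbf{Gossip matrices.}
Set
\[
W_j=\Id-P_j^{(0)}\otimes\dots\otimes P_j^{(N)} .
\]
The tensor product is symmetric and stochastic, so $W_j$ is a weighted Laplacian. Each eigenvalue of the product on $\mathbf 1^\perp$ is a product of numbers in $[0,1]$, one of which is at most $1-1/\chi_j$. So $W_j$ is a $\chi_j$-gossip matrix.

Let $\{u,v\}$ be a link of $W_j$, and let $I$ be a window of $j$ consisting of positive rounds. If $I$ is not contained in any $K_k$, it contains a round with a complete graph. If $I\subseteq K_k$, then $[P_j^{(k)}]_{u_kv_k}>0$, so $u_k,v_k$ does not jump over $D(I)$. It therefore fails to jump over some $D_t$ with $t\in I$, and the link is up in that round. Thus the network satisfies the specification.

\medskip
\noindent\textbf{Functions.}
Read the coordinate indices of nodes modulo $N+1$. For all $k\ge1$ let
\[
\cV_k=\{v:\ v_{k-1}\text{ is in the last quarter of its range, and }v_k\text{ is in the first quarter}\}.
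\]
Then $|\cV_k|=n/16$ and $\cV_k\cap\cV_{k+1}=\emptyset$. For $x=(x_1,x_2,\dots)\in\ell_2$, with the convention $x_0=1$, define
\begin{equation}\label{eq:hard}
f_v(x)=\frac\mu2\norm x^2+\frac{L-\mu}4\sum_{k:\ v\in\cV_k}(x_{k-1}-x_k)^2 .
\end{equation}
The terms of the sum involve disjoint coordinates. So $f_v$ is $L$-smooth and $\mu$-strongly convex.

\subsection{Proof of Theorem~\ref{th:lower}}

Let $E_k\subset\ell_2$ be the span of the first $k$ coordinate vectors, with $E_0=\{0\}$. If $v\notin\cV_{k+1}$, then $f_v$ is a function of the first $k$ coordinates plus a homogeneous quadratic form in the others. Hence
\begin{equation}\label{eq:local}
\nabla f_v\text{ and }\nabla f_v^*=(\nabla f_v)^{-1}\text{ map }E_k\text{ into }E_k\quad\text{whenever }v\notin\cV_{k+1}.
\end{equation}

We claim that for $k=1,\dots,N+1$, before round $t_{k-1}+1$, all memories lie in $E_k$ and those of nodes outside $\cV_k$ lie in $E_{k-1}$. For $k=1$ this follows from \eqref{eq:local} and $\cV_1\cap\cV_2=\emptyset$.

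Assume the claim for some $k\le N$. We check that before each round $t\in K_k$, all memories lie in $E_k$ and those of nodes with $v_k\ge\min D_t$ lie in $E_{k-1}$. This holds for the first round, because nodes of $\cV_k$ have $v_k$ in the first quarter.

In round $t$, a node with $v_k>\max D_t$ hears only from nodes with $u_k\ge\min D_t$. Its memory therefore stays in $E_{k-1}$. It is not in $\cV_k$, so local steps keep its memory there. All nodes of $\cV_{k+1}$ are of this kind, and by \eqref{eq:local} the memories of the other nodes stay in $E_k$. The next neck starts at $\max D_t+1$, so the property persists.

After the complete round $t_k$, all memories still lie in $E_k$. By \eqref{eq:local}, local steps can leave $E_k$ only at nodes of $\cV_{k+1}$. These nodes are outside $\cV_{k+2}$, so their memories stay in $E_{k+1}$. This proves the claim. Since $t_N\ge T$, every output $x$ lies in $E_{N+1}$.

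The average of the functions \eqref{eq:hard} is
\[
f(x)=\frac\mu2\norm x^2+\frac{L-\mu}{64}\sum_{k\ge1}(x_{k-1}-x_k)^2 .
\]
Its minimizer is $x_k^*=q^k$, where $q\in(0,1)$ solves $q+q^{-1}-2=32/(\kappa-1)$. For $\kappa\ge9$ we have $q\ge1/6$ and
\[
\ln(1/q)\le q^{-1/2}-q^{1/2}=\sqrt{32/(\kappa-1)}\le6/\sqrt\kappa .
\]
Only the nodes of $\cV_1$ have a nonzero gradient at $0$, of norm $(L-\mu)/2$. So $R^2\le\norm{x^*}^2+1/64\le2\norm{x^*}^2$. Consequently
\[
\norm{x-x^*}^2\ge\sum_{k>N+1}q^{2k}=q^{2(N+1)}\norm{x^*}^2\ge\frac{R^2}2\exp\Big(-\frac{12(N+1)}{\sqrt\kappa}\Big).
\]
Together with \eqref{eq:stages}, this proves the theorem. Corollary~\ref{cor:main} follows by combining it with Theorem~\ref{th:opt}. \qed

\section{Explicit rates}

\subsection{Time-invariant specifications}

A specification is \emph{time-invariant} if shifting all windows of any member by $+1$ or $-1$ gives a member with the same $\chi_j$. Put $h(\alpha)=\sum_{I\in\alpha}1/|I|$. Then \eqref{eq:Nstar} reads
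\[
N_*=\min_\alpha\max\{\len(\alpha),\ \chi_\alpha/h(\alpha)\}.
\]
The minimum exists because the $\chi_j$ are integers and, up to shifts, only finitely many sets of windows have a given $\len$.

\begin{theorem}\label{th:inv}
For a time-invariant specification with at least one window,
\[
\lfloor T/(4N_*)\rfloor\le B(T)\le T/N_* .
\]
Under the conditions of Corollary~\ref{cor:main}, the optimal number of rounds is thus $\Theta(N_*\sqrt\kappa\log(1/\varepsilon))$.
\end{theorem}

\begin{proof}
If $|K|<N_*$, every track in $K$ has $\len(\alpha)<N_*$ and hence $N_*h(\alpha)\le\chi_\alpha$. Then $p_t=1/N_*$ is feasible in \eqref{eq:cap}, so $C(K)<1$. This gives the upper bound on $B(T)$.

Conversely, let $\alpha$ attain the minimum, and put $N=\lceil N_*\rceil\le2N_*$. Any interval of length $2N$ contains $N$ consecutive shifts of $\alpha$. On each of them, give the window $I$ the number $s=1/(|I|\sqrt{h(\alpha)})$. A round belongs to at most $|I|$ shifts of $I$. So the total mass at any round is at most $\sum_{I\in\alpha}1/(|I|h(\alpha))=1$. This is a plan, and its value is $Nh(\alpha)/\chi_\alpha\ge1$. By Lemma~\ref{lem:dual}, the interval has capacity at least $1$.
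\end{proof}

Table~\ref{tab} lists examples. Rows 1 and 2 recover the two classical factors. In row 6, the shape of the return pattern has no effect: $r$ scattered returns are worth as much as $r$ consecutive ones. Under the assumptions of Proposition~\ref{prop:local}, the nodes achieve these rates without detecting switches or recognizing graphs.

\begin{table}[h]
\centering
\begin{tabular}{cp{9.4cm}l}
\toprule
&Promise&Order of $N_*$\\
\midrule
1&One subnetwork is always up&$\sqrt\chi$\\
2&Each graph contains a subnetwork&$\chi$\\
3&Each union of $b$ consecutive graphs contains a subnetwork&$b\chi$\\
4&No link of one fixed subnetwork is down for $b$ rounds in a row&$b\sqrt\chi$\\
5&For every $l$, any $l$ consecutive graphs share a subnetwork with bound $\chi(l)$, nondecreasing in $l$&$\min_l\max\{l,\chi(l)/l\}$\\
6&For every $t$, the graphs of the rounds $t+\Lambda$ share a subnetwork, where $|\Lambda|=r$ and $\len(\Lambda)\le\chi/r$&$\chi/r$\\
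7&For every $t$, some subnetwork has the windows $t+km+[1,b]$, $k\in\mathbb Z$, where $b\le m$&$\min\{b\chi,\sqrt{mb\chi}\}$\\
\bottomrule
\end{tabular}
\caption{Optimal network factors. Except in row 5, a subnetwork means the links of a $\chi$-gossip matrix. Each entry follows from \eqref{eq:Nstar} by optimizing the number of windows.}\label{tab}
\end{table}

Since $N_*$ is a minimum over tracks, we also obtain the following.

\begin{corollary}
Imposing any collection of time-invariant specifications at once improves the optimal network factor by at most an absolute constant over the best one of them.
\end{corollary}

\begin{remark}[Small counterexamples]
Suppose that all windows are single rounds and that subnetwork $j$ has $r_j\le\infty$ of them. Let $n$ be a multiple of $16$ with $12n\min\{n,r_j\}\le\chi_j$ for all $j$. Then one line of $n$ nodes can replace the tensor product. Sweep a one-node neck across its middle half, in alternating directions, with a complete round after each sweep. Let $\cV_k$ be the sixteenth of the line at the end where sweep $k$ starts. Lemma~\ref{lem:cliques} supplies all matrices $W_j$, and the proof of Theorem~\ref{th:lower} gives the network factor $\Omega(n)$. For large $N_*$, rows 1, 2, 5 and 6 are therefore tight already with $n=\Theta(N_*)$.
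\end{remark}

\subsection{Switching signals}

As an example without time invariance, let round $t$ be a window of exactly one subnetwork $j(t)$, and let there be no other windows. Then \eqref{eq:cap} splits over $j$ and gives
\[
C(K)=\sum_j\frac{T_j(K)^2}{\chi_j},\qquad T_j(K)=|\{t\in K:\ j(t)=j\}| .
\]
An optimal plan uses one track per subnetwork and $s=1$ throughout, so the nodes need to know only the current $j(t)$. Deleting links cannot help an algorithm. Hence Theorem~\ref{th:lower} also holds when $\cG_t$ consists of exactly the links of $W_{j(t)}$.

If the signal takes a new value every $\tau$ rounds and all $\chi_j=\chi$, the ticks have length $\Theta(\sqrt\chi+\chi/\tau)$. So this network factor of \cite{WAVE} is optimal.

For any signal, $\sqrt{C}$ is a norm of the vector of counts, and one round has capacity at most $1$. Each tick thus has $\sqrt C\le2$, and the triangle inequality gives $\sqrt{C([1,T])}\le2B(T)+1$. If $j(t)$ is a finite irreducible Markov chain with stationary law $\pi$, it follows that almost surely
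\[
\liminf_{T\to\infty}\frac{B(T)}T\ge\frac12\Big(\sum_j\frac{\pi_j^2}{\chi_j}\Big)^{1/2}.
\]
Unlike the Markovian bound in \cite{source}, this does not involve the mixing time. It does require each graph to be connected and the current state to be observed, which \cite{source} does not.

\section{Conclusion}

For every assumption stated through uptime windows of well-conditioned subnetworks, the capacity \eqref{eq:cap} determines the optimal linear rate of span-based first-order methods, up to absolute constants in the exponent. One convex program produces both the algorithm and the hard network. For time-invariant assumptions it reduces to formula \eqref{eq:Nstar}.

Some questions remain. Our general lower bound lets the number of nodes grow with the horizon, and the optimal rate for a prescribed small $n$ may be better. When long windows overlap, Algorithm~\ref{alg:cons} may send several vectors over a link in one round, and we do not know whether this is necessary. Finally, bounds on the number of changed edges or on the drift in operator norm are not uptime specifications. It would be useful to have a capacity that covers them too.

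\begin{thebibliography}{99}

\bibitem{source} D. Metelev, A. Beznosikov, A. Rogozin, A. Gasnikov, A. Proskurnikov. Decentralized optimization over slowly time-varying graphs: algorithms and lower bounds. arXiv:2307.12562, 2023.

\bibitem{NO} A. Nedi\'c, A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. \emph{IEEE Transactions on Automatic Control} 54, 2009.

\bibitem{KLO} F. Kuhn, N. Lynch, R. Oshman. Distributed computation in dynamic networks. \emph{STOC}, 2010.

\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.

\bibitem{OPAPC} D. Kovalev, A. Salim, P. Richt\'arik. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. \emph{NeurIPS}, 2020.

\bibitem{ADOM} D. Kovalev, E. Gasanov, A. Gasnikov, P. Richt\'arik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. \emph{NeurIPS}, 2021.

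\bibitem{LiLin} H. Li, Z. Lin. Accelerated gradient tracking over time-varying graphs for decentralized optimization. arXiv:2104.02596, 2021.

\bibitem{Rogozin} A. Rogozin, C. A. Uribe, A. Gasnikov, N. Malkovsky, A. Nedi\'c. Optimal distributed convex optimization on slowly time-varying graphs. arXiv:1805.06045, 2018.

\bibitem{Metelev} D. Metelev, A. Rogozin, D. Kovalev, A. Gasnikov. Is consensus acceleration possible in decentralized optimization over slowly time-varying networks? arXiv:2301.11817, 2023.

\bibitem{WAVE} D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, A. Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.

\bibitem{AT} A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM Journal on Optimization} 16, 2006.

\bibitem{LanZhou} G. Lan, Y. Zhou. An optimal randomized incremental gradient method. \emph{Mathematical Programming} 171, 2018.

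\bibitem{SSNM} K. Zhou, Q. Ding, F. Shang, J. Cheng, D. Li, Z.-Q. Luo. Direct acceleration of SAGA using sampled negative momentum. \emph{AISTATS}, 2019.

\bibitem{Nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{BN} N. Buchbinder, J. Naor. The design of competitive online algorithms via a primal--dual approach. \emph{Foundations and Trends in Theoretical Computer Science} 3, 2009.

\end{thebibliography}

\end{document}
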